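# The Least Error of an Infinite Class under Adversarial Disturbances of Known and Unknown Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distribution-free learning of binary classifiers in the limit, against an adversary who may move and relabel a fraction $\eta$ of the data. For powers up to $1/4$, we show that every infinite class forces worst-case error at least $\frac{3-\ln 2}{2}\eta\approx1.153\eta$ on every decision-maker, even a randomized and improper one. If the decision-maker knows $\eta$ only up to a factor of two, the bound rises to $\frac43\eta$. Both bounds are attained for threshold classifiers by proper mixed strategies, and we find the exact constant for thresholds at every intermediate level of knowledge. For improper decision-makers and discrete distributions, we also identify the infinite classes that attain the smallest constant when $\eta$ is known, and those that attain the largest possible constant, $3/2$.

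## 1 Introduction

Bounds on learning with adversarial noise are usually shown to be tight by exhibiting one hard class of classifiers. This leaves open what a decision-maker can achieve for the class at hand. The main contribution of this paper is a lower bound that applies to every infinite class, together with a strategy that meets it exactly for thresholds.

We work in the model of Caramanis and Mannor [CM08]. The decision-maker sees a whole distribution of labelled points, after an adversary of power $\eta$ has altered it. A *flip-only* adversary changes labels. A *move-and-flip* adversary also changes locations, and is the infinite-sample form of the nasty noise of [BEK02]. Caramanis and Mannor compute the optimal mixture of classifiers by linear programming, and bound its error by $(1-1/|\mathcal F|)2\eta$, where $\mathcal F$ is the version space. Their treatment raises two questions. They separate the two adversaries with a pair of thresholds under one distribution, and one may ask how large the separation is in the worst case. They also regard knowledge of $\eta$ as indispensable, and one may ask what this knowledge is worth.

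The closest later work is by Blanc [Bla26], who allows randomized predictors that need not be mixtures of the class. For VC classes he obtains error $\eta$ against label flips and $3\eta/2$ against nasty noise, and he shows that $3/2$ cannot be improved in general. With larger samples, the bound $3\eta/2$ also follows from [CBDF+99] and [BHMS26]. Blanc's rule does not use $\eta$, so for the hardest classes knowing the power is worth nothing. If the distribution of locations is known, error $\eta$ is achievable [Bla26, KSTV26]. When it is unknown, the best bounds we are aware of for a class such as thresholds are the lower bound $\eta$ of [BEK02] and the upper bound $3\eta/2$.

We show that neither is tight. Suppose that the decision-maker knows only that $\eta\in[\eta_-,\eta_+]$, and must guarantee error at most $c\eta$ for the actual power $\eta$. Put

$$
\rho=\min\Big\{2,\frac{\eta_+}{\eta_-}\Big\},\qquad
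c(\rho)=1+\frac{1+\ln(\rho/2)}{2(\rho+1/\rho-1)} . \tag{1.1}
$$

This function increases from $c(1)=(3-\ln2)/2$ to $c(2)=4/3$. For $\eta_+\le1/4$ we prove the following.

1. Every infinite class requires $c\ge c(\rho)$, and mixtures of thresholds achieve $c(\rho)$ for thresholds (Theorem 10). The same constants govern learning from large finite samples (Corollary 11).
2. When $\eta$ is known, the optimal constant of an infinite class is either $(3-\ln2)/2$ or at least $6/5$. A condition on triples of classifiers decides which (Theorem 12).
3. The optimal constant of an infinite class is $3/2-\Theta(1/s)$, where $s$ is a variant of the star number. In particular, Blanc's constant is optimal exactly when $s=\infty$ (Theorem 14).

The last two results concern improper predictors and discrete distributions.

Our upper bounds combine the worst-case error expression of [CM08] with a device from [Bla26]: pass by duality to a prior on classifiers, and predict with a function of the prior mean. The new ingredient is to charge the adversary for where it can conceal removed mass. Our lower bounds are indistinguishability arguments in the tradition of [KL93, BEK02], with many indistinguishable truths whose powers vary along a chain. The passage to arbitrary classes uses a known Ramsey argument [BB05, LKFS22].

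Section 2 gives the model and reduces both kinds of bound to statements about priors. Section 3 treats the decision-maker and then the adversary. Section 4 relates the error to the structure of the class.

## 2 Setup and Definitions

This section defines the quantity we study and proves the two lemmas used to bound it.

### 2.1 The Learning Model

Let $\mathcal H$ be a set of classifiers $h:\mathcal X\to\{0,1\}$. A distribution $P$ on $\mathcal X\times\{0,1\}$ is *labelled by* $h$ if it is supported on the graph of $h$. A *predictor* is a function $q:\mathcal X\to[0,1]$, giving the probability of answering 1. Its error under a finite measure $\nu$ is

$$\mathcal E_\nu(q)=\sum_{x,y}\nu(x,y)\,|q(x)-y| .$$

A predictor is *proper* if it is a mixture of members of $\mathcal H$. These are the mixed strategies of [CM08]. Since the error is affine in $q$, a random choice of predictor is equivalent to its average.

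We write $\nu_h$ for the restriction of $\nu$ to the graph of $h$, $|\nu|$ for the total mass, and $\|q-h\|=\sup_x|q(x)-h(x)|$. The set $\mathcal X$ is arbitrary. To avoid measurability assumptions, distributions are discrete unless we say otherwise. The lower bounds use only finitely supported distributions, and the upper bound for thresholds holds for all Borel distributions.

### 2.2 The Disturbance and the Decision-Maker's Knowledge

An adversary of power $\eta$ replaces $P$ by any distribution $\sigma$ with

$$\|P-\sigma\|_{TV}=\sum_z\big(P(z)-\sigma(z)\big)_+\le\eta .$$

The decision-maker knows $\mathcal H$ and a *range* $I=[\eta_-,\eta_+]\subseteq[0,1]$ containing $\eta$, where $\eta_+>0$. A strategy $D$ maps the observation $\sigma$ to a predictor. We define $\rho$ by (1.1), with $\rho=2$ if $\eta_-=0$.

**Definition 1** *The optimal ratio $R(\mathcal H,I)$ is the infimum of the numbers $c$ for which some strategy satisfies $\mathcal E_P(D(\sigma))\le c\eta$ whenever $P$ is labelled by a member of $\mathcal H$, $\eta\in I$, and $\|P-\sigma\|_{TV}\le\eta$.*

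The power is known when $I=\{\eta\}$. Exchanging the names of the two labels at any set of points leaves $R$ unchanged.

### 2.3 A Reduction to Priors

Given $\sigma$, a *candidate* is a pair $(h,\eta)\in\mathcal H\times I$ with $\mathcal E_\sigma(h)\le\eta$. A *prior* is a finitely supported distribution on candidates. Consider the constraints

$$\mathcal E_{\sigma_h}(q)+\eta\|q-h\|\le c\eta\qquad\text{for every candidate }(h,\eta). \tag{2.1}$$

As in Section 3.2 of [CM08], the first term is the error on correctly labelled observed mass. The second bounds the error on mass that was removed.

**Lemma 2** *Fix $\sigma$, and let $K\subseteq[0,1]^{\mathcal X}$ be nonempty, convex, and closed under pointwise convergence. Suppose that for each prior some $q\in K$ satisfies*

$$\mathbb E\,\mathcal E_{\sigma_h}(q)\le\mathbb E\big[(c-\|q-h\|)\,\eta\big]. \tag{2.2}$$

*Then some $q\in K$ satisfies (2.1). Any solution of (2.1) has $\mathcal E_P(q)\le c\eta$ for all $P$ and $\eta$ as in Definition 1.*

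PROOF. Let $L_{h,\eta}(q)$ be the left side of (2.1) minus the right side. It is convex and lower semicontinuous on $K$, which is compact in the product topology. For any $k$ candidates, the set

$$\{v\in\mathbb R^k:\ v\ge (L_1(q),\dots,L_k(q))\text{ for some }q\in K\}$$

is therefore closed, convex and upward closed. If it missed the origin, a separating hyperplane would give a prior violating (2.2) for every $q\in K$. So every finite subsystem of (2.1) is solvable, and by compactness so is the whole system.

If $P$ is labelled by $h$ and $\|P-\sigma\|_{TV}\le\eta$, then $(h,\eta)$ is a candidate. Moreover $P\le\sigma_h+(P-\sigma)_+$, and the last measure lies on the graph of $h$ and has mass at most $\eta$. Hence $\mathcal E_P(q)$ is at most the left side of (2.1). □

For lower bounds we specify an observation, and for each possible truth a point from which the adversary took its mass.

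**Lemma 3** *Let $\eta_+\le1/4$, and let $h_1,\dots,h_k\in\mathcal H$ agree at some point. Let $\nu$ be a finitely supported measure with $|\nu|\le3\eta_+$. For each $j$, let $\eta_j\in I$ be positive with $\mathcal E_\nu(h_j)\le\eta_j$, and let $z_j$ lie on the graph of $h_j$. For a probability vector $\pi$, put $\bar\nu=\sum_j\pi_j(\nu_{h_j}+\eta_j\delta_{z_j})$. Then*

$$R(\mathcal H,I)\ \ge\ \frac{\sum_x\min\{\bar\nu(x,0),\bar\nu(x,1)\}}{\sum_j\pi_j\eta_j}. \tag{2.3}$$

PROOF. Let $z_0$ be a labelled point common to all the graphs. Complete $\nu$ to a distribution $\sigma$, and $\nu_{h_j}+\eta_j\delta_{z_j}$ to a distribution $P_j$, by adding mass at $z_0$. This is possible because

$$|\nu|\le|\nu_{h_j}|+\eta_j\le4\eta_+\le1 .$$

The first inequality also shows that $P_j$ receives no more added mass than $\sigma$ does. Thus $P_j\le\sigma+\eta_j\delta_{z_j}$, and $\|P_j-\sigma\|_{TV}\le\eta_j$. Each $P_j$ is labelled by $h_j$. Whatever predictor $q$ is chosen on seeing $\sigma$, we have $\sum_j\pi_j\mathcal E_{P_j}(q)\ge\mathcal E_{\bar\nu}(q)$, which is at least the numerator of (2.3). □

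**Four thresholds already force error above $\eta$.** Let $h_j(x_i)=1$ exactly when $i\ge j$, for $1\le j\le4$ and $0\le i\le3$. Suppose that $\eta\le1/4$ is known. Let $\nu$ put mass $\eta/3$ on each of $(x_1,0)$ and $(x_3,1)$, and $2\eta/3$ on each label at $x_2$. Take $z_1,\dots,z_4$ to be $(x_1,1),(x_2,1),(x_2,0),(x_3,0)$, with uniform $\pi$. The minima in (2.3) are $\eta/4$, $7\eta/12$ and $\eta/4$, so $R\ge13/12$.

The small observed mass at $x_1$ is correct for most classifiers. On average it therefore balances the large mass that would have been removed from $x_1$ if $h_1$ were true. The general construction repeats this along a chain.

## 3 Optimal Strategy and Worst-Case Disturbance

We first show that $c(\rho)$ is achievable for thresholds. We then show that no infinite class allows a smaller ratio.

### 3.1 The Decision-Maker for Thresholds

Let $\mathcal T$ be the class of nondecreasing functions $\mathbb R\to\{0,1\}$. Every nondecreasing predictor $q$ is proper for $\mathcal T$, being the average of $\mathbf 1[q(x)>u]$ over $u\in[0,1]$.

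**Proposition 4** *Let $\mathcal H$ be $\mathcal T$ or a finite subset of it. For every range $I$ and every Borel observation $\sigma$, some proper predictor satisfies (2.1) with $c=c(\rho)$.*

In particular, one strategy has error at most $4\eta/3$ for all $\eta\in[0,1]$ at once. When $\eta$ is known, the minimax strategy of [CM08] has error at most $(3-\ln2)\eta/2$ on any finite set of thresholds.

The idea is that only classifiers near the two ends of a prior can differ sharply from our predictor. We bound their power from below by their observed error. For the others we use the lower end of the range. The next lemma supplies a predictor that balances the two estimates.

Write $c=c(\rho)$ and set

$$\gamma=c-1,\qquad \tau=1-\frac1\rho,\qquad \kappa=\frac1{4\rho}-\frac\gamma2\Big(1-\frac1{\rho^2}\Big).$$

Define $\varphi$ on $[0,1]$ by $\varphi(1-t)=1-\varphi(t)$ and

$$
\varphi(t)=\begin{cases}\dfrac{\kappa+\gamma/2}{(1-t)^2}-\dfrac\gamma2,&0\le t\le\tau,\\[2mm] \dfrac1{4(1-t)},&\tau\le t\le\frac12 .\end{cases}
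$$

Let $M(t)=\max\{\varphi(t),1-\varphi(t)\}$. Let $w(t)=0$ on $[\tau,1-\tau]$ and $w(t)=c-M(t)$ elsewhere, and put $W(p)=\int_0^pw(t)\,dt$.

**Lemma 5** *The function $\varphi$ is continuous and increasing, with values in $[0,1]$. Moreover:*

**(a)** $\int_\tau^{1-\tau}(c-M(t))\,dt=2\rho\kappa\ge0$;

**(b)** $(1-p)\varphi(p)\le W(p)+\kappa$ *for all $p\in[0,1]$.*

PROOF. The integral in (a) is

$$2\int_\tau^{1/2}\Big(\gamma+\frac1{4(1-t)}\Big)dt=\gamma\Big(\frac2\rho-1\Big)+\frac12\ln\frac2\rho\ \ge0 .$$

By (1.1) this equals $\frac12-\gamma(\rho-1/\rho)=2\rho\kappa$, which proves (a). Both branches of $\varphi$ are increasing and equal $\rho/4$ at $\tau$. Also $\varphi(0)=\kappa\ge0$ and $\varphi(1/2)=1/2$. This gives the first assertion.

For (b), let $G(p)=(1-p)\varphi(p)-W(p)$, so that $G(0)=\kappa$. We consider four intervals in turn.

- On $(0,\tau)$ we have $(1-p)\varphi'=2\varphi+\gamma$ and $w=\gamma+\varphi$. Hence $G'=0$.
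- On $[\tau,1/2]$, $W$ is constant and $(1-p)\varphi(p)=1/4$. Hence $G=\kappa$.
- On $[1/2,1-\tau]$, $W$ is still constant and $(1-p)\varphi(p)=\frac54-p-\frac1{4p}\le\frac14$. Hence $G\le\kappa$.
- On $(1-\tau,1)$ we have $w=c-\varphi$, so $G'=(1-p)\varphi'(p)-c$. Here $\varphi'(p)=\varphi'(1-p)=(2\varphi(1-p)+\gamma)/p\le c/p$. Since $p\ge1/2$, it follows that $G'\le0$. □

PROOF. (**of Proposition 4**) We may assume that a candidate exists. Let $K$ be the closed convex hull of the classifiers that occur in candidates. Its members are nondecreasing and proper.

Lemma 2 remains valid here for Borel $\sigma$, with sums read as integrals. Indeed, discreteness served only to make $\mathcal E_{\sigma_h}$ continuous. The integral of a nondecreasing $q:\mathbb R\to[0,1]$ is approximated, uniformly in $q$, by finite sums at quantiles of the measure, so continuity on $K$ still holds. We verify (2.2) in three steps.

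**(i) The predictor.** Take a prior with positive weights $\pi_j$ on candidates $(h_j,\eta_j)$, ordered so that $h_1\ge\dots\ge h_k$. Let $t_j=\pi_1+\dots+\pi_j$ and $t_0=0$. For $t\in[t_{j-1},t_j)$, write $(h^t,\eta^t)=(h_j,\eta_j)$. With $p(x)=\sum_j\pi_jh_j(x)$, we have $h^t(x)=1$ exactly when $t<p(x)$.

Let $A=\{x:0<p(x)<1\}$. Define $q(x)=\varphi(p(x))$ on $A$ and $q(x)=p(x)$ elsewhere. Thus $q=\psi\circ p$ for a nondecreasing $\psi$ with $\psi(0)=0$ and $\psi(1)=1$. It follows that $q=\sum_j(\psi(t_j)-\psi(t_{j-1}))h_j\in K$.

Let $x\in A$. If $h^t(x)=1$ then $q(x)\ge\varphi(t)$, and otherwise $q(x)\le\varphi(t)$. Outside $A$ we have $q=h^t$. Therefore $\|q-h^t\|\le M(t)$.

**(ii) The left side of (2.2).** Put

$$S=\sum_{x\in A}\big[\sigma(x,0)\,W(p(x))+\sigma(x,1)\,W(1-p(x))\big].$$

The classifiers $h_1$ and $h_k$ disagree throughout $A$, so $\sigma(A\times\{0,1\})\le\mathcal E_\sigma(h_1)+\mathcal E_\sigma(h_k)\le2\eta_+$. By Lemma 5(b), writing $p$ for $p(x)$,

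$$
\mathbb E\,\mathcal E_{\sigma_h}(q)=\sum_{x\in A}\big[\sigma(x,0)(1-p)\varphi(p)+\sigma(x,1)\,p\,\varphi(1-p)\big]\le S+2\kappa\eta_+ .
$$

**(iii) The right side of (2.2).** By (i), it is at least $\int_0^1(c-M(t))\eta^t\,dt$. Outside $[\tau,1-\tau]$ we use $\eta^t\ge\mathcal E_\sigma(h^t)$. The point $(x,0)$ is misclassified by $h^t$ when $t<p(x)$, and $(x,1)$ when $t\ge p(x)$. Since $w(1-t)=w(t)$, this part contributes at least $S$.

If $\rho<2$, then $\eta^t\ge\eta_-=\eta_+/\rho$, and by Lemma 5(a) the interval $[\tau,1-\tau]$ contributes at least $2\kappa\eta_+$. If $\rho=2$, then $\kappa=0$. In either case the right side is at least $S+2\kappa\eta_+$. □

### 3.2 The Adversary

The adversary uses two configurations. The second is a version of the stars of [HY15] in which the center need not belong to the class.

**Definition 6** *Classifiers $h_1,\dots,h_k$ form a* chain *if there are points $x_1,\dots,x_{k-1}$ at which, after renaming labels, $h_j(x_i)=\mathbf 1[i\ge j]$. For $k\ge3$, they form a* star *if each $h_i$ has a* private point *$x_i$, at which it differs from all the others. Either configuration is* anchored *if all its members agree at some point.*

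The private points of a star are distinct. We name their labels so that $h_j(x_i)=\mathbf 1[i=j]$.

**Proposition 7** *If $\eta_+\le1/4$ and $\mathcal H$ contains an anchored chain of size $2n$, then $R(\mathcal H,I)\ge c(\rho)-\frac1{2n}$.*

PROOF. Let $\eta_0=\eta_+/\rho$ and $b=\eta_0(1+\ln(\rho/2))>0$. For $u\in[1/2,1]$, define the power profile $e(u)=\eta_0\max\{1,\rho u\}$, which takes values in $I$. It satisfies

$$b+\int_{1/2}^u\frac{e(v)}v\,dv\le e(u), \tag{3.1}$$

because the left side equals $\eta_0(1+\ln(\rho u))$ when $\rho u\le1$, and $\eta_0\rho u$ otherwise.

We apply Lemma 3 with uniform $\pi$. Let $u_j=1-j/(2n)$, and for $1\le j\le n$ set

$$\eta_j=\eta_{2n+1-j}=e(u_j),\qquad z_j=(x_j,1),\qquad z_{2n+1-j}=(x_{2n-j},0).$$

The nonzero masses of $\nu$ are

$$\nu(x_n,0)=\nu(x_n,1)=b,\qquad \nu(x_i,0)=\nu(x_{2n-i},1)=\frac{\eta_i}{2n-i}\quad(1\le i<n).$$

The construction is invariant under reversing the chain and exchanging the labels. Since $e(v)/v$ is nonincreasing, (3.1) gives, for $j\le n$,

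$$\mathcal E_\nu(h_j)=b+\frac1{2n}\sum_{i=j}^{n-1}\frac{e(u_i)}{u_i}\le b+\int_{1/2}^{u_j}\frac{e(v)}v\,dv\le\eta_j .$$

Also $|\nu|=2\mathcal E_\nu(h_1)\le2\eta_+$. So the hypotheses of Lemma 3 hold.

For $i<n$, exactly $2n-i$ classifiers label $x_i$ with 0. Hence $\bar\nu(x_i,0)=\bar\nu(x_i,1)=\eta_i/(2n)$, and the same holds at $x_{2n-i}$. At $x_n$ each label has mass $b/2+\eta_0/(2n)$. Writing $\bar\eta=\frac1n\sum_{j\le n}\eta_j$, the numerator of (2.3) is

$$\bar\eta+\frac b2-\frac{\eta_0}{2n},$$

and the denominator is $\bar\eta$. Since $e$ is nondecreasing,

$$\eta_0\le\bar\eta\le2\int_{1/2}^1e(u)\,du=\eta_0(\rho+1/\rho-1).$$

The ratio is therefore at least $c(\rho)-1/(2n)$. □

Stars are hard even when the power is known. The first bound below is needed for the main theorem, and the other two for Section 4.

**Proposition 8** *Let $\eta_+\le1/4$, and suppose that $\mathcal H$ contains an anchored star.*

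**(a)** *If its size is $n+1\ge3$, then $R(\mathcal H,I)\ge\frac43-\frac1{3n}$.*

**(b)** *If its size is 3, then $R(\mathcal H,I)\ge\frac65$.*

**(c)** *If its size is $2s\ge4$ and exactly $s$ of its members label some point $x$ with 1, then $R(\mathcal H,I)\ge\frac32-\frac1{4s-2}$.*

PROOF. We apply Lemma 3 with $\eta_j=\eta=\eta_+$ and $z_j=(x_j,1)$. Each measure below has $|\nu|\le3\eta$ and $\mathcal E_\nu(h_j)=\eta$ for every $j$.

**(a)** Let $\nu(x_i,0)=\eta/n$ for $i\le n$, $\nu(x_{n+1},0)=\eta$, and $\nu(x_{n+1},1)=(1-1/n)\eta$. Take $\pi_{n+1}=1/3$ and $\pi_i=2/(3n)$ otherwise. At $x_i$ with $i\le n$, the two masses of $\bar\nu$ are $\frac\eta n(1-\frac2{3n})$ and $\frac{2\eta}{3n}$. The second is the minimum, since $n\ge2$. At $x_{n+1}$ they are $2\eta/3$ and $(2-1/n)\eta/3$. The minima sum to $(\frac43-\frac1{3n})\eta$.

**(b)** Let $\nu(x_i,0)=3\eta/5$ and $\nu(x_i,1)=\eta/5$, with uniform $\pi$. At each of the three points, both masses of $\bar\nu$ equal $2\eta/5$.

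**(c)** The point $x$ is not private. Let $\nu(x_i,0)=\eta/(2s-1)$ and $\nu(x,0)=\nu(x,1)=\eta-\eta/(2s-1)$, with uniform $\pi$. Both masses of $\bar\nu$ equal $\eta/(2s)$ at each $x_i$, and $\eta/2-\eta/(4s-2)$ at $x$. □

### 3.3 Bounding the Error of Every Infinite Class

Every large class contains one of the two configurations. This is known in closely related forms [BB05, LKFS22]. We include the argument to account for the anchor.

**Lemma 9** *If $k\ge3$ and $|\mathcal H|\ge2^{4^k}$, then $\mathcal H$ contains an anchored chain or an anchored star of size $k$.*

PROOF. Start with a subclass $\mathcal H_0$ of size $2^{4^k}$. For $i=1,\dots,4^k$, choose a point $x_i$ at which $\mathcal H_{i-1}$ is not unanimous, and call a most common label there 0. Let $\mathcal H_i$ consist of the members giving that label, and choose $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. The points are distinct, $h_i(x_i)=1$, and $h_j(x_i)=0$ for $j>i$.

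Colour each pair $j<i$ by $h_j(x_i)$. Ramsey's theorem gives $k+1$ indices whose pairs have the same colour. The last $k$ of them form a chain if the colour is 1, and a star if it is 0. The point with the first index is an anchor. □

Combining these results gives the main theorem.

**Theorem 10** *Let $\eta_+\le1/4$. Every infinite class satisfies*

$$R(\mathcal H,I)\ \ge\ c(\rho)=1+\frac{1+\ln(\rho/2)}{2(\rho+1/\rho-1)}.$$

*For $\mathcal H=\mathcal T$ equality holds, and a proper strategy attains it. Every class with at least $2^{16^n}$ members, $n\ge2$, satisfies $R(\mathcal H,I)\ge c(\rho)-\frac1{2n}$.*

PROOF. Apply Lemma 9 with $k=2n$. A chain gives the last assertion by Proposition 7. A star gives it by Proposition 8(a), because $\frac1{3(2n-1)}\le\frac1{2n}$ and $c(\rho)\le4/3$. To see the latter, note that $1+\ln(\rho/2)\le\rho/2$ and $3\rho\le4(\rho+1/\rho-1)$. Letting $n\to\infty$ proves the first assertion. The second follows from Proposition 4 and Lemma 2. □

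The theorem carries over to finite samples. Here $m$ independent examples are drawn from $P$, and the adversary inspects them and replaces at most $\eta m$, where $\eta\in I$.

**Corollary 11** **(a)** *For every range $I$, there is a proper learner for $\mathcal T$ whose error, for every Borel $P$ labelled by a threshold, is at most $c(\rho)\eta+\sqrt{2\ln(2/\delta)/m}$ with probability at least $1-\delta$. It solves one linear program with $O(m)$ variables and constraints.*

**(b)** *Let $\mathcal H$ be infinite, $\eta_+\le1/4$ and $c<c(\rho)$. For all large $m$, no learner guarantees expected error at most $c\eta$ for all $P$ labelled by members of $\mathcal H$ and all $\eta\in I$.*

PROOF. **(a)** Apply Proposition 4 to the corrupted empirical distribution. It is within $\eta$ of the clean empirical distribution, so the resulting $q$ has clean empirical error at most $c(\rho)\eta$. Now $q$ is a mixture of thresholds, each of which errs on an interval. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], with probability at least $1-\delta$ the empirical distribution function is uniformly within $\sqrt{\ln(2/\delta)/(2m)}$ of the true one. The deviation on intervals is at most twice this.

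The observed points and the gaps they leave form at most $2m+1$ cells. On each gap, replace $q$ by one of its values there. This preserves (2.1), since a threshold inside a gap can be moved to either end without changing its labels on the observed points. For each threshold, only the smallest admissible $\eta$ matters, because $c(\rho)\ge1$. Finally, for nondecreasing $q$ that is constant on cells, $\|q-h\|$ is a maximum of at most two affine terms. This gives the linear program.

**(b)** Apply the lower bound construction to the range $(1-\epsilon)I$. It gives finitely many truths $P_j$, within $(1-\epsilon)\eta_j$ of a single $\sigma$, where $0<\eta_j\in I$. By coupling each example with a draw from $\sigma$, the adversary produces a sample from $\sigma$, and stays within its budget with probability tending to one. The learner's average output on such a sample is a predictor, so the proof of Lemma 3 applies up to an $o(1)$ term. Take $\epsilon$ small and $n$ large. □

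## 4 Error and the Structure of the Class

In this section predictors may be improper and distributions are discrete. We determine which infinite classes lie at the two ends of the interval $[(3-\ln2)/2,\,3/2]$.

Both arguments use the following quantity. Given a prior, the *depth* of a classifier $h$ is

$$d(h)=\min_x\ \Pr[g(x)=h(x)],$$

where $g$ is drawn from the prior. A classifier of small depth is nearly alone at some point, and the adversary can conceal removed mass there.

**Theorem 12** *Let $\mathcal H$ be infinite and $0<\eta\le1/4$. If $\mathcal H$ has no anchored star of size 3, then $R(\mathcal H,\{\eta\})=(3-\ln2)/2$. Otherwise $R(\mathcal H,\{\eta\})\ge6/5$.*

PROOF. By Theorem 10 and Proposition 8(b), only the upper bound in the first case remains. Fix $\sigma$ and a prior. Any three of its classifiers have total error at most $3\eta<1$, so they agree at some point. Hence no three of them form a star. This has two consequences.

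First, the set $A$ on which the prior is not unanimous has observed mass at most $2\eta$. To see this, choose $g,h$ in the support whose disagreement set is maximal under inclusion. Suppose that some $f$ in the support differs from both at a point. By maximality, $f$ agrees with $h$ at some point where $g\ne h$, and with $g$ at another such point. Then $f,g,h$ form a star, which is impossible. So $g$ and $h$ disagree throughout $A$, and its mass is at most $\mathcal E_\sigma(g)+\mathcal E_\sigma(h)\le2\eta$.

Second, $\Pr[d(h)\le t]\le2t$. Indeed, the classifiers of depth at most $t$ in the support are covered by sets $\{g:g(x)=y\}$ of prior mass at most $t$. In a minimal subcover, each set contains a classifier that belongs to no other. Three such sets would give a star, so there are at most two.

Now take $\varphi$ from Section 3.1 with $\rho=1$, and let $p(x)=\Pr[h(x)=1]$. Set $q=\varphi\circ p$ on $A$ and $q=p$ elsewhere. Lemma 5(b) reads $(1-p)\varphi(p)\le1/4$, so

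$$\mathbb E\,\mathcal E_{\sigma_h}(q)\le\tfrac14\,\sigma(A\times\{0,1\})\le\eta/2 .$$

Also $\|q-h\|\le1-\varphi(\min\{d(h),1/2\})$. By the second consequence, $\min\{d(h),1/2\}$ stochastically dominates the uniform distribution on $[0,1/2]$. Therefore

$$\mathbb E\|q-h\|\le1-2\int_0^{1/2}\frac{dt}{4(1-t)}=1-\frac{\ln2}2 .$$

These two bounds give (2.2) with $c=(3-\ln2)/2$. Apply Lemma 2 with $K=[0,1]^{\mathcal X}$. □

At the other end, the constant $3/2$ and the existence of classes that require it are due to Blanc [Bla26]. We show that the configuration in Proposition 8(c) is the only obstruction to a better constant.

**Definition 13** *The* split star number *$s(\mathcal H)$ is the supremum of the integers $s\ge2$ for which $\mathcal H$ contains an anchored star of size $2s$ that some point splits into equal halves. It is 1 if there is no such star.*

**Theorem 14** *Let $\mathcal H$ be infinite, $s=s(\mathcal H)$ and $\eta_+\le1/4$. Then, with $1/\infty=0$,*

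$$\frac32-\frac1{4s-2}\ \le\ R(\mathcal H,I)\ \le\ \frac32-\frac1{768(s+2)} .$$

PROOF. The lower bound is Proposition 8(c), or Theorem 10 if $s=1$. For the upper bound, let $\epsilon=1/(768(s+2))$, and fix $\sigma$ and a prior. At a point $x$ where the prior is not unanimous, define for $y\in\{0,1\}$

$$p_y=\Pr[h(x)=y],\qquad d_y=\mathbb E[d(h)\mid h(x)=y],\qquad U_y=\Big(\frac12-\epsilon+\frac{d_y}4\Big)\frac{p_y}{p_{1-y}} .$$

**(i) If $p_0,p_1\ge1/3$, then $\max\{d_0,d_1\}\ge16\epsilon$.** This is trivial for $s=\infty$. Suppose that it fails for finite $s$. Draw $2(s+2)$ classifiers from each of the two conditional priors, all independently. For each draw $h_i$, let $x_i$ be a point attaining its depth.

Conditioning multiplies probabilities by at most 3. So for $j\ne i$, the event $h_j(x_i)=h_i(x_i)$ has probability at most $48\epsilon$. The expected number of such ordered pairs is at most $16(s+2)^2\cdot48\epsilon=s+2$. Fix an outcome with at most this many pairs, and delete $h_i$ for each pair $(i,j)$. The survivors form a star, with at least $s+2$ members giving each label at $x$. Keep $s+1$ of each kind. The private point of any unused survivor is an anchor for them, contradicting the definition of $s$.

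**(ii) In all cases $U_0+U_1\ge1$.** If $p_0,p_1\ge1/3$, then both ratios $p_y/p_{1-y}$ are at least $1/2$, and their sum is at least 2. By (i), $U_0+U_1\ge1-2\epsilon+16\epsilon/8=1$. Otherwise the ratios sum to at least $5/2$, and $U_0+U_1\ge\frac52(\frac12-\epsilon)\ge1$.

**(iii) The predictor.** Since $U_y\ge p_y/4$, step (ii) lets us choose $Q_y\in[p_y/4,U_y]$ with $Q_0+Q_1=1$. Set $q(x)=Q_1$. Where the prior is unanimous, let $q$ give the common label. Then $\|q-h\|\le1-d(h)/4$ for every $h$ in the support. With $c=3/2-\epsilon$, and with sums over the points where the prior is not unanimous,

$$
\begin{aligned}
\mathbb E\big[(c-\|q-h\|)\eta\big]&\ge\mathbb E\Big[\Big(\frac12-\epsilon+\frac{d(h)}4\Big)\mathcal E_\sigma(h)\Big]\\
&\ge\sum_{x,y}\sigma(x,1-y)\,p_{1-y}U_y\\
&\ge\sum_{x,y}\sigma(x,1-y)\,p_{1-y}Q_y=\mathbb E\,\mathcal E_{\sigma_h}(q).
\end{aligned}
$$

Lemma 2 completes the proof. □

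Three examples illustrate these theorems, for known $\eta\le1/4$.

- *Half-lines of both orientations* have ratio $(3-\ln2)/2$. Consider three that agree at a point; after complementing, all contain it. If they have the same orientation, the middle one has no private point. Otherwise two are nested, and the larger of these has none.
- *Intervals* have ratio at least $4/3$ and strictly below $3/2$. Disjoint intervals form arbitrarily large anchored stars. On the other hand, intervals through a common point have at most two members with a private point on each side of it, so $s\le4$.
- *Half-planes* have ratio $3/2$. The half-planes $\{(a,b):b<2ia-i^2+1/2\}$, $1\le i\le2s$, have private points $(i,i^2)$ and anchor $(0,0)$. The point $(0,-s^2)$ splits them equally.

## 5 Discussion

For powers up to $1/4$, moving points is strictly more harmful than flipping labels for every infinite class, when improper predictors are allowed. The optimal ratio against flips is 1, and against moves it is at least $(3-\ln2)/2$.

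The value of knowing the power depends on the class. For thresholds, exact knowledge lowers the ratio from $4/3$ to about $1.153$. An uncertainty of 10% raises it to about $1.199$, and an uncertainty of a factor of two removes the whole benefit. By Theorem 14, the benefit to an improper decision-maker is at most $1/(4s-2)$ for an infinite class with split star number $s$.

Several questions remain. We have not determined the exact ratio for intervals, and we do not know whether some class gains more than thresholds do from knowledge of $\eta$. The restriction $\eta_+\le1/4$ serves only to leave enough mass at the anchor. Some restriction is necessary, since random guessing always has error $1/2$, and the exact error of thresholds at large powers is open.
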